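# Gaussian process regression with linear scaling for anisotropic non-stationary kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct fast positive semidefinite approximations of the non-stationary Paciorek kernels in any fixed dimension $d$. The radial profile may be any Gaussian scale mixture, the $N$ points are arbitrary, and the local covariance matrices may be anisotropic and discontinuous. Suppose that their aspect ratios are bounded and their length scales vary by a factor $\kappa$. Then a matrix-vector multiplication with entrywise accuracy $\epsilon$ costs
$$O\big(N\min\{\log 2\kappa,\log(1/\epsilon)\}\log^{d+1}(1/\epsilon)\big),$$
up to a factor $(\log\log(1/\epsilon))^2$. The bound of Kielstra and Lindsey for isotropic Matérn kernels grows instead as a power of $1/\epsilon$, of $\kappa$, and of the inverse shortest length scale. We prove that our far-field expansions have optimal length in both $\epsilon$ and $\kappa$. In the plane, we also obtain polylogarithmic cost per point for unbounded aspect ratios and arbitrary orientations, provided that $\kappa$ is bounded.

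## 1 Introduction

Gaussian process regression (GPR) estimates a function from noisy values $y\in\mathbb R^N$ at points $x_1,\dots,x_N\in\mathbb R^d$. With kernel matrix $\mathbf K$ and noise variance $\eta^2$, the posterior mean is determined by the system
$$(\mathbf K+\eta^2I_N)\alpha=y. \tag{1.1}$$
Iterative solvers for (1.1) need fast multiplications (matvecs) by an accurate approximation of $\mathbf K$, preferably a positive semidefinite one. We study this problem for the kernels of Paciorek and Schervish [2], in which every point carries its own covariance matrix $\Sigma(x)$.

Stationary kernels can be treated by equispaced Fourier methods [4] or multilevel kernel splitting [5]. Less is known when $\Sigma$ varies. Strain [6] sums Gaussians with variable scalar widths, with a constant depending on the essential minimum of the widths. Feischl, Kuo and Sloan [7] obtain cost $O(N\log^{2d}(1/\epsilon))$ for quasi-uniform points and asymptotically smooth kernels. They verify this hypothesis for the non-stationary squared exponential kernel when all derivatives of $\Sigma$ are uniformly bounded. Broukal, Feischl and Osborne [8] compress isotropic Matérn kernels of smoothness $\nu$ whose scale lies in $H^r$, $d/2<r<\nu$. Their error decays algebraically in the cost. Neither of the last two compressions automatically preserves positive semidefiniteness.

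The closest work is that of Kielstra and Lindsey [1], who allow $\Sigma(x)=\sigma^2(x)I_d$ for an arbitrary function $\sigma$ with values in $[\sigma_{\min},\sigma_{\max}]$. They write the Matérn profile as a mixture of Gaussians, interpolate in the value of $\sigma$, and discretize on one global Fourier grid. Their main theorem calls for about $\kappa\log(1/\epsilon)$ interpolation nodes, where $\kappa=\sigma_{\max}/\sigma_{\min}$. Each node requires non-uniform FFTs on a grid with $O(\epsilon^{-dp})$ points, for any $p>1/(2\nu)$. The grid also grows polynomially in $1/\sigma_{\min}$.

Our strategy avoids interpolation in $\Sigma$. We move the mixing variable from the width of each Gaussian to its position. A cluster of points is then described by one function of $d+1$ variables, whatever covariances its members have. By comparison, polynomial interpolation in $(x,\Sigma)$ involves $d(d+3)/2$ variables. We handle different length scales by dyadic frequency bands and different distances by nested clusters. All approximations are made in a square root of the kernel, which preserves positive semidefiniteness.

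Several ingredients are classical. The square root is the process convolution of [9, 2], as in [1]. Local plane-wave expansions and telescoping decompositions appear in [10, 5], and our low-pass filter is that of [13]. The shifting of moments comes from the fast multipole method [11], and nested nets are standard in metric algorithms [12].

Theorem 6 gives the cost stated in the abstract, with a constant independent of the profile, the point distribution and the smallest length scale. Theorem 8 shows that its expansion length cannot be reduced, and Theorem 9 treats strong anisotropy. These results concern exact arithmetic. We do not address rounding errors or preconditioning, and we report no experiments.

### 1.1 Outline

Section 2 defines the kernels. Sections 3 and 4 give the approximation and the algorithm. Section 5 states the error bounds and the main theorem, and Section 6 states the two further theorems. Appendix A lists the notation, and Appendices B–E contain the proofs.

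## 2 Preliminaries

Let $\mu$ be a probability measure on $[0,\infty)$ and put
$$\varphi(r)=\int e^{-u^2r^2/2}\,d\mu(u).$$
By Schoenberg's theorem [3], these are exactly the continuous profiles with $\varphi(0)=1$ that are positive definite in every dimension. The squared exponential has $\mu=\delta_1$. For the Matérn profile with parameter $\nu>0$, $\mu$ is the law of $\sqrt{\nu/G}$, where $G$ is Gamma distributed with shape $\nu$ and scale $1$; see [1].

Given points $x_i\in\mathbb R^d$, not necessarily distinct, matrices $\Sigma_i\succ0$ and weights $w_i\ge0$, define
$$\mathbf K_{ij}=\frac{w_iw_j\,\varphi(\rho_{ij})}{|\Sigma_i+\Sigma_j|^{1/2}},\qquad \rho_{ij}^2=(x_i-x_j)^\top(\Sigma_i+\Sigma_j)^{-1}(x_i-x_j). \tag{2.1}$$
Here $|\Sigma|$ is the determinant. We have $\mathbf K=\mathbf{DCD}$, where $\mathbf D=\operatorname{diag}(\sqrt{\mathbf K_{ii}})$ and
$$\mathbf C_{ij}=\frac{2^{d/2}|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}}{|\Sigma_i+\Sigma_j|^{1/2}}\,\varphi(\rho_{ij}). \tag{2.2}$$

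Let $a_i^2$ and $b_i^2$ be the largest and smallest eigenvalues of $\Sigma_i$. The *aspect ratio* and the *scale ratio* are
$$A=\max_i\frac{a_i}{b_i},\qquad \kappa=\frac{\max_ia_i}{\min_ia_i}.$$
The setting of [1] has $A=1$. For $\epsilon\in(0,1/2]$, set
$$L=2+\log(A/\epsilon),\qquad J=\min\{\log(2\kappa A),L\}.$$
Unless stated otherwise, constants $C$ and implied constants depend only on $d$. We write $\hat f(\omega)=(2\pi)^{-d/2}\int f(z)e^{-\mathrm i\omega\cdot z}dz$.

## 3 Approximation of the kernel

The construction has two integer parameters $M\ge m\ge1$, with $2^m\ge A$. Both will be of order $L$.

### 3.1 Fourier representation

The functions $\hat g_i(\omega)=\pi^{-d/4}|\Sigma_i|^{1/4}e^{-\omega^\top\Sigma_i\omega/2}$ have unit $L^2$ norm. Evaluating a Gaussian integral gives
$$\mathbf C_{ij}=\iint \hat g_i(\omega)\hat g_j(\omega)\,e^{-\mathrm iu\omega\cdot(x_i-x_j)}\,d\omega\,d\mu(u). \tag{3.1}$$

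### 3.2 Splitting into frequency bands

Let $k_i=\lfloor\log_2b_i\rfloor$, $k_*=\max_ik_i$ and $h(t)=e^{-t}\sum_{n<m}t^n/n!$. Since $h$ decreases from $1$ to $0$, the multipliers
$$\psi_k(\omega)=h(4^{k-1}|\omega|^2)-h(4^k|\omega|^2)\quad(k<k_*),\qquad \psi_{k_*}(\omega)=h(4^{k_*-1}|\omega|^2)$$
are nonnegative and sum to $1$. Index $i$ is *active* in band $k$ if $k_i\le k\le\min\{k_*,k_i+3m\}$. It is active in $O(\min\{\log(2\kappa A),m\})$ bands.

We need square roots of these multipliers. Put $\beta_n=\mathbb P(\operatorname{Bin}(n,1/4)<m)$. Thinning a Poisson variable shows that
$$h(t/4)=e^{-t}\sum_{n\ge0}\beta_n\frac{t^n}{n!},\qquad h(t/4)-h(t)=e^{-t}\sum_{n\ge m}\beta_n\frac{t^n}{n!}. \tag{3.2}$$
Truncate either series to $n<16m$. The result is $p_0(t)+tp_1(t)$, where $p_0,p_1$ are even polynomials with nonnegative coefficients. Being nonnegative on $\mathbb R$, they equal $|Q_0|^2$ and $|Q_1|^2$ there, for complex polynomials $Q_0,Q_1$. Set
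$$P_0(\omega)=Q_0(|\omega|^2),\qquad P_s(\omega)=\omega_sQ_1(|\omega|^2)\quad(1\le s\le d).$$
These polynomials have degree at most $16m$. The truncated version of $\psi_k(2^{-k}\omega)$ is
$$e^{-|\omega|^2}\sum_{s=0}^d|P_s(\omega)|^2\le1. \tag{3.3}$$

Each pair $(k,s)$ defines a *component*. Within a component we keep only the $N_k$ active indices and rescale $x_i\to2^{-k}x_i$, $\Sigma_i\to4^{-k}\Sigma_i$, without changing notation. Then $\Sigma_i\preceq4A^2I_d$. Define $f_i$ by $\hat f_i=P_se^{-|\omega|^2/2}\hat g_i$, and put
$$H_{ij}(u)=\int f_i(z-ux_i)\overline{f_j(z-ux_j)}\,dz,\qquad \mathbf G^{k,s}_{ij}=\int H_{ij}\,d\mu. \tag{3.4}$$
Entries with an inactive index are zero. By (3.3), $\|f_i\|_2\le1$. We now fix one component.

### 3.3 Local Fourier discretization

Let $n_0$ be the power of two in $[8AM,16AM)$, and set
$$R=8A\sqrt M,\qquad \tau=R/n_0,\qquad p=100dM,$$
$$W=[-R,R)^d,\qquad \Lambda=\frac\pi R\{-n_0,\dots,n_0-1\}^d.$$
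Write $E_p(t)=\sum_{n<p}t^n/n!$. For a center $c$ near $x_i$, we replace $f_i(z-u(x_i-c))$ by
$$\tilde f_i^{\,c}(u,z)=\mathbf 1_W(z)\frac{(2\pi)^{d/2}}{(2R)^d}\sum_{\omega\in\Lambda}\hat f_i(\omega)\,E_p\big(-\mathrm iu\omega\cdot(x_i-c)\big)\,e^{\mathrm i\omega\cdot z}. \tag{3.5}$$

### 3.4 Clustering and numerical integration in $u$

To each *level* $\ell\in\mathbb Z$ assign the interval $I_\ell=(2^{\ell-1},2^\ell]$ and the radius $r_\ell=2^{-\ell}\sqrt M$. For large $\ell$, let $X_\ell$ be the set of all locations. Proceeding downward, let $X_\ell$ be a maximal subset of $X_{\ell+1}$ whose mutual distances in $|\cdot|_\infty$ exceed $r_\ell$. Attach each discarded point to a point of $X_\ell$ within distance $r_\ell$.

Following attachments sends each index $i$ to a center $c_\ell(i)\in X_\ell$. The indices with a common center form its *cluster*. Summing the radii gives
$$|x_i-c_\ell(i)|_\infty\le2r_\ell,\quad\text{so}\quad u|x_i-c_\ell(i)|_\infty\le2\sqrt M\quad(0\le u\le2^\ell). \tag{3.6}$$

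For $c\in X_\ell$, call $(c,\ell)$ *crowded* if another point of $X_\ell$ lies within distance $32Ar_\ell$ of $c$. A *run* of $c$ is a maximal set of consecutive levels at which $c$ is present and not crowded. The cluster of $c$ is constant along a run, because an attachment to $c$ at level $\ell$ makes $(c,\ell+1)$ crowded. The interval of a run is the union of its intervals $I_\ell$. We add $u=0$ to the interval of the unique run that is unbounded below.

**Lemma 1.** *The total number of crowded pairs and runs is $O(N_k\log2A)$.*

The proof is in Appendix B.

For each bounded interval $I$ just defined, choose at most $p$ nodes $u_q\in\bar I$, with weights $v_q>0$, that integrate polynomials of degree less than $p$ exactly against $\mu|_I$. Gaussian quadrature supplies such a rule, and a measure supported on at most $p$ points is its own rule. In a run that is unbounded above, all members of the cluster sit at $c$, so their $H_{ij}$ are constant. There we use the single node $0$ with weight $\mu(I)$.

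### 3.5 Summary

The matrix $\mathbf B^{k,s}$ has two kinds of columns, with $z\in\tau\mathbb Z^d$ in both.

- A *shared* column is labeled by a level $\ell$, a node $u_q$ of $I_\ell$, and $z$. If $c=c_\ell(i)$ is crowded at level $\ell$, its $i$-th entry is $(v_q\tau^d)^{1/2}\tilde f_i^{\,c}(u_q,z-u_qc)$.
- A *private* column is labeled by a run of some $c$, a node $u_q$ of that run, and $z$. If $i$ belongs to the run's cluster, its $i$-th entry is $(v_q\tau^d)^{1/2}\tilde f_i^{\,c}(u_q,z)$.

All other entries vanish. Each crowded pair or run involves at most $p|\Lambda|$ columns, and we keep only these. Place the matrices $\mathbf B^{k,s}$ side by side to form $\mathbf B$, and define
$$\tilde{\mathbf K}=\mathbf D\operatorname{Re}(\mathbf{BB}^*)\mathbf D=\mathbf{VV}^\top,\qquad \mathbf V=\mathbf D\,[\operatorname{Re}\mathbf B,\ \operatorname{Im}\mathbf B]. \tag{3.7}$$

## 4 Fast algorithm for kernel matrix-vector multiplication

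### 4.1 Derivation

Fix a component and a vector $\alpha$. For a cluster with center $c$, store the polynomials
$$F_c(\omega,u)=\sum_{i\text{ in the cluster}}\alpha_i\hat f_i(\omega)E_p\big(-\mathrm iu\omega\cdot(x_i-c)\big),\qquad\omega\in\Lambda.$$
By (3.5), they determine the cluster's contribution to $(\mathbf B^{k,s})^\top\alpha$. When $c'$ is attached to $c$, they are updated by
$$F_c\leftarrow F_c+\Big[E_p\big(-\mathrm iu\omega\cdot(c'-c)\big)F_{c'}\bmod u^p\Big]. \tag{4.1}$$
This update is exact, so no error accumulates with the depth of the hierarchy.

### 4.2 Explicit algorithm and cost scaling

Two polynomials of degree less than $p$ can be multiplied in $O(p\log p)$ operations, and one can be evaluated at $p$ points in $O(p\log^2p)$ operations [14]. We sweep downward through the levels, skipping those where nothing happens.

1. Initialize $F_c$ at every location.
   - **Cost scaling:** $O(N_k|\Lambda|p)$.
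2. At each attachment, apply (4.1).
   - **Cost scaling:** $O(N_k|\Lambda|p\log p)$.
3. Once for each crowded pair and each run, evaluate $F_c$ at its nodes $u_q$.
   - **Cost scaling:** $O(N_k\log(2A)|\Lambda|p\log^2p)$.
4. For each such node, sum the Fourier series in (3.5), apply the weight, and add the values to the output. The targets form a translated grid with $2n_0$ points per side, so a phase multiplication and one FFT suffice.
   - **Cost scaling:** $O(N_k\log(2A)p|\Lambda|\log|\Lambda|)$.

If $m,M=O(L)$, then $\sum_kN_k=O(NJ)$, $|\Lambda|=O(A^dL^d)$ and $p=O(L)$. Thus $\mathbf B^\top\alpha$ costs $O(T)$, where
$$T=NJA^dL^{d+1}\log(2A)\log^2(AL). \tag{4.2}$$
The algorithm is a linear circuit. Reversing its edges applies $\mathbf B$ at the same order of cost.

**Remark 2 (offline cost).** The setup requires $O(NJ\log2A)$ one-dimensional quadrature rules and the factors $Q_0,Q_1$, which depend only on $m$. These rules are the only place where $\mu$ enters. The remaining setup costs $T\log^{O(1)}(2N)$, as follows.

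Keep the current net in a range tree and a dynamic closest-pair structure [15]; both support deletions in polylogarithmic time. The closest pair identifies the next level with a deletion. At that level, attach to one of its points all others within $r_\ell$, and repeat. The proof of Lemma 1 shows that a crowded point or its neighbor is discarded within $O(\log2A)$ levels. Replaying the deletions, with one range query at each of a point's last $O(\log2A)$ levels, therefore finds every crowded pair. Each such query returns $O(A^d)$ points. Finally, sort the column labels.

## 5 Error analysis

We control the error in three stages:

1. the splitting into bands (Section 3.2),
2. the local Fourier discretization (Section 3.3),
3. the integration in $u$ (Section 3.4).

Call a quantity *negligible* if its modulus is at most $C^me^{-M/2}$, with $C$ depending only on $d$. Since $A\le2^m$, this property survives multiplication by $C^m$ and by fixed powers of $A$ and $M$. The three lemmas below are proved in Appendix B.

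### 5.1 Stage (1)

**Lemma 3.** *For all $i,j$, we have $\mathbf C_{ij}-\sum_{k,s}\mathbf G^{k,s}_{ij}=O(2^{-m/2})$.*

### 5.2 Stage (2)

**Lemma 4.** *Let $u\ge0$, and suppose that $u|x_i-c|_\infty$ and $u|x_j-c'|_\infty$ are at most $2\sqrt M$. For every translate $\mathcal Z$ of $\tau\mathbb Z^d$, the difference*
$$H_{ij}(u)-\tau^d\sum_{z\in\mathcal Z}\tilde f_i^{\,c}(u,z-uc)\,\overline{\tilde f_j^{\,c'}(u,z-uc')}$$
*is negligible.*

### 5.3 Stage (3)

**Lemma 5.** *Let $U>0$. On $[U/2,U]$, the function $H_{ij}$ is within a negligible uniform distance of a polynomial of degree less than $p$. The same holds on $[0,U]$ if $U|x_i-x_j|_\infty\le4\sqrt M$.*

### 5.4 Synthesizing the bounds

**Theorem 6.** *Fix $d$. For every profile $\varphi$, all data $(x_i,\Sigma_i,w_i)_{i=1}^N$ and every $\epsilon\in(0,1/2]$, there are $m,M=O(L)$ for which the positive semidefinite matrix $\tilde{\mathbf K}=\mathbf{VV}^\top$ in (3.7) satisfies*
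$$|\mathbf K_{ij}-\tilde{\mathbf K}_{ij}|\le\epsilon\sqrt{\mathbf K_{ii}\mathbf K_{jj}}\qquad\text{for all }i,j. \tag{5.1}$$
*Each of $\mathbf V$, $\mathbf V^\top$ and $\tilde{\mathbf K}$ can be applied to a vector in*
$$O\big(NJA^dL^{d+1}\log(2A)\log^2(AL)\big)$$
*operations. The implied constants depend only on $d$.*

The proof is in Appendix C.

In the setting of [1], $A=1$ and $\mathbf K_{ii}\le\sigma_{\min}^{-d}$. Absolute entrywise error $\epsilon$ therefore costs $O(NJL^{d+1}\log^2L)$ with $L=2+\log(1/\epsilon)+d\log_+(1/\sigma_{\min})$, uniformly in $\nu>0$. The term $\epsilon^{-d/(2\nu)}$ has disappeared, and the factor $\kappa$ has become at most $\log2\kappa$.

By Cauchy–Schwarz, (5.1) gives $\|\mathbf K-\tilde{\mathbf K}\|_2\le\epsilon\operatorname{tr}\mathbf K$. Taking $\epsilon\le\delta\eta^2/\operatorname{tr}\mathbf K$ thus approximates the matrix in (1.1) within factors $1\pm\delta$ in the positive semidefinite order. For bounded $A$, the cost per point remains polylogarithmic.

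The approximation in [1] is a kernel function, chosen independently of the points. One more logarithm gives this property too.

**Corollary 7.** *Let $\mathcal K(x,y)$ be the Matérn kernel (2.1) for fields $\Sigma(x),w(x)$ on $\mathbb R^d$, with $A<\infty$ and $\kappa\le\infty$. There are real vectors $V(x)$, each with $O((1+\nu^{-1})JA^dL^{d+2})$ nonzero entries, such that*
$$|\mathcal K(x,y)-V(x)\cdot V(y)|\le\epsilon\sqrt{\mathcal K(x,x)\mathcal K(y,y)}\qquad\text{for all }x,y\in\mathbb R^d.$$

This is also proved in Appendix C.

## 6 Sharpness and strong anisotropy

### 6.1 Optimal expansion length

A *far-field block* of $\mathbf C$ has rows with $|x_i|_\infty\le r$ and columns with $|x_j|_\infty\ge2r$, for some $r>0$. Its *$\epsilon$-rank* is the least rank of a matrix within $\epsilon$ of it entrywise. For a given profile, let $\operatorname{rk}(\epsilon,\kappa,A)$ be the supremum of these ranks over all data with scale ratio at most $\kappa$ and aspect ratio at most $A$.

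**Theorem 8.** *Fix $A\ge1$ and let $2\le\kappa\le1/\epsilon$. For every profile,*
$$\operatorname{rk}(\epsilon,\kappa,A)=O_{d,A}\big(\log\kappa\,\log^{d+1}(1/\epsilon)\big).$$
*For a Matérn profile with $\nu\notin\mathbb Z$ and $\nu+d/2\notin\mathbb Z$, and all sufficiently small $\epsilon$,*
$$\operatorname{rk}(\epsilon,\kappa,1)=\Omega_{d,\nu}\big(\log\kappa\,\log^{d+1}(1/\epsilon)\big).$$

The proof is in Appendix D. The lower bound covers all half-integer Matérn kernels in the plane. In these cases the cost per point in Theorem 6 matches the shortest possible far-field expansion up to the factor $\log^2L$, and bounded anisotropy does not increase the order of the rank. The theorem is a lower bound on expansions, not on the running time of arbitrary algorithms.

### 6.2 Unbounded aspect ratios

Put $L_0=2+\log(1/\epsilon)$.

**Theorem 9.** *For every profile and all points and weights, there is a symmetric matrix satisfying (5.1) whose matvec costs*

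1. *$O(NL_0^{2d+1}\log^2L_0)$, if all $\Sigma_i$ are diagonal;*
2. *$O(N\min\{A,\kappa\}L_0^6\log^2L_0)$, if $d=2$.*

The proof is in Appendix E. In part 2, ellipses with comparable major axes may be arbitrarily thin and arbitrarily oriented at no extra cost. These approximations need not be positive semidefinite. Using tolerance $\epsilon/(2N)$ and adding $\epsilon\mathbf D^2/2$ restores that property. We do not know the optimal dependence on $A$ in general.

## References

1. P. M. Kielstra and M. Lindsey. Gaussian process regression with log-linear scaling for common non-stationary kernels. arXiv:2407.03608.
2. C. J. Paciorek and M. J. Schervish. Nonstationary covariance functions for Gaussian process regression. *NIPS* 16, 2003.
3. I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.
4. P. Greengard, M. Rachh and A. Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv:2210.10210.
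5. S. Jiang and L. Greengard. A dual-space multilevel kernel-splitting framework for discrete and continuous convolution. arXiv:2308.00292.
6. J. Strain. The fast Gauss transform with variable scales. *SIAM J. Sci. Stat. Comput.* 12, 1991.
7. M. Feischl, F. Y. Kuo and I. H. Sloan. Fast random field generation with H-matrices. arXiv:1702.08637.
8. O. Broukal, M. Feischl and C. Osborne. Wavelet compression for sampling deep Gaussian processes. arXiv:2610.20266.
9. D. Higdon, J. Swall and J. Kern. Non-stationary spatial modeling. *Bayesian Statistics* 6, 1999.
10. L. Greengard, S. Jiang, M. Rachh and J. Wang. A new version of the adaptive fast Gauss transform for discrete and continuous sources. arXiv:2305.07165.
11. L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.
12. S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35, 2006.
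13. D. K. Hoffman, N. Nayar, O. A. Sharafeddin and D. J. Kouri. Analytic banded approximation for the discretized free propagator. *J. Phys. Chem.* 95, 1991.
14. P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
15. S. N. Bespamyatnikh. An optimal algorithm for closest-pair maintenance. *Discrete Comput. Geom.* 19, 1998.
16. *NIST Digital Library of Mathematical Functions*, §§10.25, 10.27, 18.12 and 18.18.

# Appendices

## A Glossary of notation

| Terms | Meaning |
|---|---|
| $A,\ \kappa$ | Aspect ratio and scale ratio |
| $L,\ J$ | Logarithmic precision and order of the number of bands per point |
| $m,\ M$ | Accuracy parameters for the bands and the local expansions |
| $f_i,\ H_{ij}$ | Filtered Gaussians and their overlaps, see (3.4) |
| $W,\ R,\ \tau$ | Local window, its half-width, and the spatial step |
| $\Lambda,\ p$ | Frequency grid and number of Taylor coefficients |
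| $X_\ell,\ r_\ell,\ I_\ell$ | Net, radius and $u$-interval at level $\ell$ |

## B Proofs of technical lemmata

**Proof of Lemma 1.** Let $t=\lceil\log_264A\rceil$. Points of $X_{\ell-t}$ are more than $64Ar_\ell$ apart. If $(c,\ell)$ is crowded and $c\in X_{\ell-t}$, then a neighbor witnessing the crowding lies in $X_\ell\setminus X_{\ell-t}$. Different such $c$ have different witnesses. Hence level $\ell$ has at most $2(|X_\ell|-|X_{\ell-t}|)$ crowded pairs. Summing over $\ell$ gives at most $2tN_k$. Every run, other than the top run of each location, lies directly below a crowded level of its center. ∎

**Proof of Lemma 3.** For a Poisson variable $Y$ of mean $t$, we have $h(t)=\mathbb P(Y<m)$. Markov's inequality applied to $2^Y$ and $2^{-Y}$ gives
$$1-h(t)\le2^{-m}e^t,\qquad h(t)\le2^me^{-t/2}.$$
The multipliers with $k<k_i$ sum to $1-h(4^{k_i-1}|\omega|^2)$. Since $4^{k_i-1}|\omega|^2\le\omega^\top\Sigma_i\omega/4$, their integral against $\hat g_i^2$ is at most $(4/3)^{d/2}2^{-m}$.

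If there are multipliers with $k>k_i+3m$, they sum to $h(4^{k_i+3m}|\omega|^2)$. Since $a_i\le2A\,2^{k_i}$ and $A\le2^m$, their integral against $\hat g_i^2$ is
$$O\big(a_i^d\,2^m\,2^{-(k_i+3m)d}\big)=O(A^d2^{m-3md})=O(2^{-m}).$$

By Cauchy–Schwarz, removing from (3.1) the bands in which $i$ or $j$ is inactive changes it by $O(2^{-m/2})$. At most $3m+1$ bands remain. For $n\ge16m$, Hoeffding's inequality gives $\beta_n\le\beta_{16m}\le e^{-9m/8}$. Truncating (3.2) therefore changes the contribution of each remaining band by at most $e^{-m}$. After rescaling, Plancherel's identity identifies the truncated contribution with $\sum_s\mathbf G^{k,s}_{ij}$. ∎

The next two proofs use the following bound.

**Lemma 10.** *Let $P$ be a polynomial of degree at most $n$, where $n\ge1$, with $|P(\omega)|\le e^{|\omega|^2/2}$ on $\mathbb R^d$. Then $|P(\zeta)|\le C^ne^{|\zeta|^2/8}$ on $\mathbb C^d$.*

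**Proof.** On $[-\sqrt n,\sqrt n]^d$ we have $|P|\le e^{dn/2}$. The tensor Chebyshev expansion of $P$ on this cube has at most $(n+1)^d$ terms, each of total degree at most $n$ and with coefficient of modulus at most $2^de^{dn/2}$. The Chebyshev polynomials satisfy $|T_k(z)|\le(3\max\{1,|z|\})^k$. Thus $|P(\zeta)|\le C^n\max\{1,|\zeta|/\sqrt n\}^n$. Finally, $\max\{1,t\}\le2e^{t^2/8}$ for $t\ge0$. ∎

**Proof of Lemma 4.** By (3.3), Lemma 10 applies to $P_s$. Together with $\Sigma_i\preceq4A^2I_d$, it gives
$$|\hat f_i(\omega+\mathrm i\xi)|\le C^me^{-3|\omega|^2/8+3A^2|\xi|^2}\qquad(\omega,\xi\in\mathbb R^d).$$
Shift the contour in the inverse Fourier transform to $\xi=z/(6A^2)$. This yields the second of the bounds
$$|\hat f_i(\omega)|\le C^me^{-|\omega|^2/4},\qquad |f_i(z)|\le C^me^{-|z|^2/(16A^2)}. \tag{B.1}$$

Put $y=u(x_i-c)$, so that $|y|_\infty\le R/4$. If $z\in W+2R\mathbf n$ with $\mathbf n\in\mathbb Z^d\setminus\{0\}$, then $|z-y|\ge\frac34R|\mathbf n|_\infty$. Hence
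$$|f_i(z-y)|\le C^me^{-2M|\mathbf n|_\infty^2}. \tag{B.2}$$
Poisson summation gives
$$\sum_{\mathbf n\in\mathbb Z^d}f_i(z-y+2R\mathbf n)=\frac{(2\pi)^{d/2}}{(2R)^d}\sum_{\omega\in(\pi/R)\mathbb Z^d}\hat f_i(\omega)e^{\mathrm i\omega\cdot(z-y)}.$$
For $z\in W$, the difference between $f_i(z-y)$ and (3.5) therefore has three parts.

- The terms with $\mathbf n\ne0$ are negligible by (B.2).
- Frequencies outside $\Lambda$ satisfy $|\omega|\ge\pi\sqrt M$, so $|\hat f_i(\omega)|\le C^me^{-M}e^{-|\omega|^2/8}$. Their contribution is negligible, since $R^{-d}\sum_\omega e^{-|\omega|^2/8}=O(1)$.
- For $\omega\in\Lambda$ we have $|\omega\cdot y|\le4\pi dM$. The Taylor remainder is then at most $(4\pi dM)^p/p!\le e^{-p}$, and its contribution is negligible by (B.1).

Equip functions on $\mathcal Z$ with the norm $(\tau^d\sum_z|\cdot|^2)^{1/2}$. Each translate of $W$ has total weight $(2R)^d$. The preceding bounds inside the window, and (B.2) outside it, show that $\tilde f_i^{\,c}(u,\cdot-uc)-f_i(\cdot-ux_i)$ has negligible norm. The same holds for $j$.

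It remains to compare the lattice sum of $f_i(\cdot-ux_i)\overline{f_j(\cdot-ux_j)}$ with its integral $H_{ij}(u)$. By (B.1), the Fourier transform of this product at $\xi$ has modulus at most $C^me^{-|\xi|^2/8}$. The dual lattice has spacing $2\pi/\tau\ge2\pi\sqrt M$, so Poisson summation shows that the difference is negligible. Taking $i=j$ also bounds the lattice norms of the exact functions by $1$ plus a negligible quantity. Cauchy–Schwarz completes the proof. ∎

**Proof of Lemma 5.** Let $y=x_i-x_j$. If $y=0$, then $H_{ij}$ is constant. Otherwise put $S=2I_d+\Sigma_i+\Sigma_j$ and $\gamma^2=y^\top S^{-1}y\le|y|^2/2$. The product $\hat f_i\overline{\hat f_j}$ is a polynomial of degree at most $32m$ times $e^{-\omega^\top S\omega/2}$. Hence
$$H_{ij}(u)=Q(\gamma u)e^{-\gamma^2u^2/2},\qquad\deg Q\le32m.$$
Since $|H_{ij}|\le1$ on $\mathbb R$, Lemma 10 gives
$$|H_{ij}(u)|\le C^m\exp\big(\gamma^2|u|^2/8-\gamma^2\operatorname{Re}(u^2)/2\big)\qquad(u\in\mathbb C).$$

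On the disc $|u-3U/4|\le3U/8$ we have $\operatorname{Re}(u^2)\ge|u|^2/2$, so $|H_{ij}|\le C^m$. By Cauchy's estimate, the Taylor polynomial at $3U/4$ has error at most $3C^m(2/3)^p$ on $[U/2,U]$.

If $U|y|_\infty\le4\sqrt M$, then $\gamma^2U^2\le8dM$, so $|H_{ij}|\le C^me^{20dM}$ on $|u|\le2U$. The Taylor polynomial at $0$ then has error at most $2C^me^{20dM}2^{-p}$ on $[0,U]$. Both errors are negligible because $p=100dM$. ∎

## C Proof of Theorem 6 and Corollary 7

**Proof of Theorem 6.** Fix a component and two active indices $i,j$. Each level $\ell$ is of exactly one of three types, according to the centers $c=c_\ell(i)$ and $c'=c_\ell(j)$.

1. *Both centers are crowded.* The rows $i,j$ both use the shared columns of this level.
2. *The centers coincide and are not crowded.* Clusters are constant along runs, so these levels make up whole runs. The rows both use the private columns of exactly these runs. The point $u=0$ belongs to one of them.
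3. *The centers differ and at least one is not crowded.* This level contributes nothing to the inner product of the rows.

Let $I$ be the interval of a level of type 1 or of a run of type 2. By (3.6) and Lemma 4, its columns contribute $\sum_qv_qH_{ij}(u_q)$, up to $\mu(I)$ times a negligible quantity. A positive rule that is exact in degree less than $p$ has error at most $2\mu(I)$ times the best uniform approximation error in that degree. Lemma 5 therefore shows that the contribution equals $\int_IH_{ij}\,d\mu$ to the same accuracy. For a run with top level $\ell$, the hypothesis of that lemma holds with $U=2^\ell$ by (3.6). For a run that is unbounded above, the rule is exact.

At a level of type 3, every $u\in\bar I_\ell$ satisfies
$$u|c-c'|_\infty>2^{\ell-1}\cdot32Ar_\ell=2R. \tag{C.1}$$
The windows $uc+W$ and $uc'+W$ are disjoint, so Lemma 4 shows that $H_{ij}(u)$ itself is negligible.

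These intervals partition $[0,\infty)$, and their masses sum to $1$. Thus every entry of $\mathbf G^{k,s}-\mathbf B^{k,s}(\mathbf B^{k,s})^*$ is negligible, however many levels there are. With Lemma 3,
$$|\mathbf C_{ij}-(\mathbf{BB}^*)_{ij}|\le C2^{-m/2}+(d+1)(3m+1)C^me^{-M/2}.$$
Choose $m=\lceil C_1L\rceil$ so that $2^m\ge A$ and the first term is at most $\epsilon/2$. Then choose $M=C_2m$ so that the second is at most $\epsilon/2$. Both constants depend only on $d$. Taking real parts and multiplying by $\mathbf D$ on both sides proves (5.1). The cost is (4.2). ∎

**Proof of Corollary 7.** For $u=\sqrt{\nu/G}$, Markov's inequality and integration of the Gamma density give, respectively,
$$\mathbb P(u<t)\le t^2,\qquad \mathbb P(u>t)\le\frac{(\nu/t^2)^\nu}{\Gamma(\nu+1)}\le(e/t^2)^\nu.$$
Restrict $\mu$ to the $O((1+\nu^{-1})L)$ intervals $I_\ell$ that meet $[\sqrt\epsilon,\sqrt e\,\epsilon^{-1/(2\nu)}]$. This changes (3.1) by at most $2\epsilon$.

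Take $k_*$ to be the supremum of the values $k_i$ over all locations. If it is infinite, omit the top multiplier; the others still sum to $1$ for $\omega\ne0$, and Lemma 3 is unchanged. At every retained level, give the point $x$ its shared-column entries with center $c=x$, without forming clusters. This row depends only on $x$ and has $O(J(1+\nu^{-1})Lp|\Lambda|)$ nonzero entries. The argument for levels of type 1 gives total error $O(\epsilon)$. Pass to real vectors as in (3.7) and reduce $\epsilon$ by a constant factor. ∎

## D Proof of Theorem 8

**Upper bound.** There are $O_A(\log\kappa)$ nonempty components. Fix one, rescale $r$ with it, and choose $\ell$ with $r/(80A)<r_\ell\le r/(40A)$. At every level $\ell'\ge\ell$, the centers of a row index and a column index of the block are at least $r-4r_{\ell'}>32Ar_{\ell'}$ apart. They share no run containing $\ell'$, and their windows are disjoint as in (C.1).

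Only levels and runs below $\ell$ therefore contribute to the block. The corresponding entries of $(\mathbf B^{k,s})^\top\alpha$ are linear functions of the polynomials $F_c$ at level $\ell$. If $\alpha$ is supported on the rows of the block, these vanish unless $|c|_\infty\le r+2r_\ell$. By packing, there are $O(A^d)$ such centers. The component thus contributes rank $O_A(p|\Lambda|)=O_A(L^{d+1})$. Taking real parts at most doubles the rank.

**Lower bound.** Constants here depend on $d$ and $\nu$. Put $\lambda=\nu+d/2$. We will choose a small constant $\delta<1/(4d)$, a large integer $n$ and a small radius $r$. Set
$$Z=\tfrac1{2n}\{1,\dots,2n\}^d,\qquad \sigma_q=e^{q/n}\quad(q\in\mathbb Z,\ 0\le q\le n\min\{\log\kappa,n\}).$$
For $\xi,\xi'\in Z$, row $(\xi,q)$ has location $r\delta\xi$ and covariance $\sigma_q^2I_d$. Column $(\xi',q')$ has location $r\xi'/(\delta|\xi'|^2)$ and covariance $\sigma_{q'}^2I_d$. This is a far-field block.

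*Step 1: isolating the singular term.* Put $\varrho=r/(\delta|\xi'|)$, so that $r\le\varrho\le2nr/\delta$. The distance between the two locations, raised to the power $2\nu$, is $\varrho^{2\nu}\Phi(\xi,\xi')$, where
$$\Phi(\xi,\xi')=\big(1-2\delta^2\xi\cdot\xi'+\delta^4|\xi|^2|\xi'|^2\big)^\nu.$$
Since $\nu\notin\mathbb Z$, the Bessel series [16] gives, as $\rho\to0$,
$$\varphi(\rho)=\sum_{0\le k<\nu}c_k\rho^{2k}+c_*\rho^{2\nu}+O(\rho^{2\nu+\theta}),\qquad c_*\ne0,\quad\theta=2(\lceil\nu\rceil-\nu)>0.$$
Divide the entries (2.2) by $2^{d/2}c_*\varrho^{2\nu}(\sigma_q\sigma_{q'})^{-\nu}$. This is a scaling of rows and columns, so it preserves rank. For small $nr/\delta$, any $\epsilon$-approximation of the block becomes
$$\Phi(\xi,\xi')\mathbf T_{qq'}+\Pi+O\big((nr/\delta)^\theta+\epsilon e^{2\nu n}r^{-2\nu}\big). \tag{D.1}$$
Here $\mathbf T_{qq'}=(2\cosh((q-q')/n))^{-\lambda}$, and $\Pi$ is a polynomial in $\xi$ of degree less than $2\nu$ for each $(q,\xi',q')$.

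*Step 2: the scale factor.* The beta integral and Stirling's formula give
$$\int_{\mathbb R}(2\cosh t)^{-\lambda}e^{-\mathrm i\omega t}dt=\frac{|\Gamma((\lambda+\mathrm i\omega)/2)|^2}{2\Gamma(\lambda)}\ge C^{-1}e^{-2|\omega|}.$$
Use Fourier inversion in the quadratic form of $\mathbf T$ and keep only $|\omega|\le\pi n$. The functions $e^{\mathrm i\omega q/n}$ are orthogonal on this interval, so $\mathbf T\succeq C^{-n}I$.

*Step 3: the spatial factor.* Consider the basis of polynomials $e_\iota(\xi)=|\xi|^{2j}Y(\xi)$. Here $Y$ ranges over real homogeneous harmonic polynomials of degree $k$, orthonormal for the uniform probability measure on the sphere. Write $|\iota|=2j+k$. The Gegenbauer generating function, connection formula and addition theorem [16] give
$$\Phi=\sum_\iota\gamma_\iota\delta^{2|\iota|}e_\iota(\xi)e_\iota(\xi'),\qquad \gamma_\iota=\frac{(-\nu)_{j+k}(1-\lambda)_j}{(d/2)_{j+k}\,j!},$$
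where $(a)_j$ is the rising factorial. For $d=1,2$, this identity follows directly from the binomial series for $(1-xy)^{2\nu}$ and $|1-z\bar w|^{2\nu}$.

Neither $\nu$ nor $\lambda$ is an integer. Hence $|t-\nu|/(t+d/2)$ and $|t+1-\lambda|/(t+1)$ are bounded away from zero over integers $t\ge0$, and $|\gamma_\iota|\ge C^{-|\iota|}$. As a function of $\delta^2$, $\Phi$ is analytic and bounded on the disc of radius $1/(4d)$, uniformly on $Z\times Z$. By Cauchy's estimate, the terms with $|\iota|\ge2n$ sum to $O(C^n\delta^{4n})$.

*Step 4: extracting coefficients.* For a function $f$ on $Z$, let $\mathcal L_\iota f$ be the coefficient of $e_\iota$ in its tensor interpolant of degree less than $2n$ in each variable. The monomial coefficients of the $t$-th univariate Lagrange polynomial have absolute sum at most
$$\frac{(4n)^{2n-1}}{(t-1)!\,(2n-t)!}\le C^n.$$
Each homogeneous part of the interpolant is therefore bounded on the sphere by $C^n\|f\|_\infty$. By orthonormality, $|\mathcal L_\iota f|\le C^n\|f\|_\infty$.

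Apply $\mathcal L_\iota$ in $\xi$ and $\mathcal L_{\iota'}$ in $\xi'$ to (D.1), for $2\nu<|\iota|,|\iota'|\le n$. This annihilates $\Pi$ and does not increase rank. The result is $\operatorname{diag}(\gamma_\iota\delta^{2|\iota|})\otimes\mathbf T+\mathbf E$. Its size is polynomial in $n$, so the entrywise estimates give
$$\|\mathbf E\|_2\le C^n\big(\delta^{4n}+(nr/\delta)^\theta+\epsilon r^{-2\nu}\big).$$
The first summand has smallest singular value at least $(\delta^2/C)^n$. In both bounds $C$ is independent of $\delta$.

Choose $\delta$ small, then $r=e^{-C_3n}$ with $C_3$ large, and then $n=\lfloor\log(1/\epsilon)/C_4\rfloor$ with $C_4$ large. For small $\epsilon$, the perturbation $\mathbf E$ is smaller than that singular value, so the matrix is invertible. The approximation therefore has rank
$$\Omega\big(n^{d+1}\min\{\log\kappa,n\}\big)=\Omega\big(\log\kappa\,\log^{d+1}(1/\epsilon)\big).$$
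Repeated locations are inessential: apply the argument with $2\epsilon$ and separate them slightly. ∎

## E Proof of Theorem 9

Call a block $\mathcal I\times\mathcal J$ *balanced* if there are $i_0\in\mathcal I$ and $j_0\in\mathcal J$ such that, with $S=\Sigma_{i_0}+\Sigma_{j_0}$,
$$\pm(\Sigma_i-\Sigma_{i_0})\preceq S/4\quad(i\in\mathcal I),\qquad \pm(\Sigma_j-\Sigma_{j_0})\preceq S/4\quad(j\in\mathcal J).$$
On disjoint copies of $\mathcal I$ and $\mathcal J$, define
$$\Sigma_i'=\Sigma_i-\Sigma_{i_0}+S/2,\qquad \Sigma_j'=\Sigma_j-\Sigma_{j_0}+S/2.$$
Then $\Sigma_i'+\Sigma_j'=\Sigma_i+\Sigma_j$. Moreover, $S/4\preceq\Sigma'\preceq3S/4$ and $\Sigma\preceq5\Sigma'$ for every index. The block of (2.2) is therefore the corresponding block for the new covariances, with rows and columns multiplied by factors at most $5^{d/4}$.

The substitution $x\to S^{-1/2}x$, $\Sigma'\to S^{-1/2}\Sigma'S^{-1/2}$ preserves (2.2) and makes $A,\kappa\le\sqrt3$. By Theorem 6, a balanced block can be applied with entrywise error $\epsilon$ at cost
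$$O\big((|\mathcal I|+|\mathcal J|)L_0^{d+1}\log^2L_0\big). \tag{E.1}$$
It remains to partition $\mathbf C$ into balanced blocks and blocks whose entries are at most $\epsilon$, which we discard. Averaging the result with its transpose gives symmetry.

**Part 1.** Group the indices by the $d$ integers $\lfloor\log_{5/4}(\Sigma_i)_{ss}\rfloor$. Every product of two groups is balanced. The prefactor in (2.2) is a product of factors $(2\sqrt{tt'}/(t+t'))^{1/2}\le1$, where $t,t'$ are corresponding diagonal entries. It is at most $\epsilon$ unless all $d$ labels differ by $O(L_0)$. Each index thus lies in $O(L_0^d)$ retained blocks, and (E.1) gives the claim.

**Part 2.** Let $\theta$ be the angle between the major axes of $\Sigma_i$ and $\Sigma_j$. Then
$$|\Sigma_i+\Sigma_j|=a_i^2b_i^2+a_j^2b_j^2+(a_i^2b_j^2+a_j^2b_i^2)\cos^2\theta+(a_i^2a_j^2+b_i^2b_j^2)\sin^2\theta.$$
This is at least $\max(a_i,a_j)^2\max(b_i,b_j)^2$ and at least $a_i^2a_j^2\sin^2\theta$. Consequently,
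$$\mathbf C_{ij}^2\le4\,\frac{\min(a_i,a_j)}{\max(a_i,a_j)}\,\frac{\min(b_i,b_j)}{\max(b_i,b_j)},\qquad \mathbf C_{ij}^2\le\frac{4b_ib_j}{a_ia_j\sin^2\theta}. \tag{E.2}$$

Put $\eta_0=10^{-3}$, and group the indices by rounding $a_i$ and $b_i$ down to integer powers of $1+\eta_0$. By the first bound in (E.2), each group need only be paired with $O(L_0^2)$ groups. Fix a pair with rounded axes $(a,b)$ and $(a',b')$. By transposition we may assume $a\ge a'$. Put $\bar b=\max(b,b')$.

Directions lie on the circle $\mathbb R/\pi\mathbb Z$. Start with the product of two full circles. Bisect both arcs of a product whenever their common length $t$ exceeds both their distance and $\bar b/a'$. At each length, an arc has $O(1)$ partners, and every length is at least $\min\{\pi,\bar b/(2a')\}$.

A terminal product with $a't>\bar b$ has $|\sin\theta|\ge2t/\pi$. By the second bound in (E.2), we may discard those with $a't>C\bar b/\epsilon$. Only $O(L_0)$ lengths remain, so each index lies in $O(L_0)$ retained products for this pair of groups.

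Fix a retained product and put $s=\max\{\bar b,a't\}$. All its pairs satisfy
$$\Sigma_i+\Sigma_j\succeq(s/7)^2I_2. \tag{E.3}$$
Indeed, the smallest eigenvalue is always at least $\bar b^2$. When $a't>\bar b$, it is also at least the determinant divided by the trace, hence at least $a^2a'^2(2t/\pi)^2/(16a^2)=(a't/2\pi)^2$.

Cut the first arc into pieces of length at most $\eta_0s/a$, and the second into pieces of length at most $\eta_0s/a'$. The second needs $O(1)$ pieces. The first needs $O(\min\{A,\kappa\})$, because $ta/s\le\min\{\pi a/b,\,a/a'\}$.

Every nonempty product of pieces is balanced. To see this, choose any $i_0,j_0$ in it and write $\Sigma_i=\mathbf a_i\mathbf a_i^\top+\mathbf b_i\mathbf b_i^\top$, with the semi-axis vectors oriented consistently along the piece. Since $S\succeq\Sigma_{i_0}$, we have $|S^{-1/2}\mathbf a_{i_0}|\le1$. Changing first the length and then the direction, and using (E.3), gives
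$$|S^{-1/2}(\mathbf a_i-\mathbf a_{i_0})|\le\eta_0+2a\cdot\frac{\eta_0s}{a}\cdot\frac7s=15\eta_0.$$
The same bounds hold for the minor axes, because $b_i\le a_i$. Hence
$$\|S^{-1/2}(\Sigma_i-\Sigma_{i_0})S^{-1/2}\|_2\le60\eta_0+450\eta_0^2<1/4.$$
The argument for $j$ is identical, with $a'$ in place of $a$.

Each index therefore lies in $O(\min\{A,\kappa\}L_0^3)$ balanced blocks. Summing (E.1) with $d=2$ completes the proof. ∎
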